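\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Finding a Planted Low-Support Association in One Pass:\\
Biased Sampling Is Near-Optimal for Every Memory Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Associations between rare items are hard to find in little memory, because the evidence for them is spread thinly over the data. We determine, up to polylogarithmic factors, how many transactions a one-pass algorithm with $S$ bits of memory needs in a basic statistical model. Transactions are independent, each of $n$ items occurs with the same known probability $p\ge 1/n$, and the items are independent except for one unknown pair of known similarity $\Delta\ge 2p$. The answer is a piecewise power law with up to seven pieces, which decays alternately like $1/S^2$ and $1/S$. It is attained by a biased sampling method that intersects at most two transactions and then watches the surviving items. The matching lower bound is unconditional and holds for all one-pass algorithms. It also gives a space lower bound for finding similar items in randomly ordered streams, a question raised by Campagna and Pagh.
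\end{abstract}

\section{Introduction}

In market basket data, each record (a \emph{transaction}) is a set of items, and we look for items that tend to appear together. Cohen et al.~\cite{cohen} stressed that valuable associations may involve items of very low support. Campagna and Pagh~\cite{bisam} showed how to find such associations quickly, for many similarity measures, by sampling pairs with a suitable bias. Their method helps when the similarity sought is above the average pairwise similarity.

In this paper we ask how much \emph{space} the task requires in that regime. We study it in its simplest form, where one associated pair is hidden among independent items. Each of $n$ items belongs to a transaction with probability $p$. One \emph{planted} pair occurs together with probability $p\Delta$, and all other pairs with probability $p^2$. Thus the cosine, all\_confidence and overlap similarities of the planted pair equal $\Delta$, against a background of $p$. We write
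\[
b=np,\qquad \lambda=\Delta/p,\qquad w=1/(p\Delta)
\]
for the average transaction size, the \emph{lift} of the planted pair, and the average wait between its occurrences. We assume throughout that $b\ge1$ and $2p\le\Delta\le1$.

\subsection{Space versus data}

With enough memory, $O(w\log n)$ transactions reveal the pair. With less memory, we can try to compensate by reading more transactions. The difficulty is that an occurrence of a pair multiplies its odds by $\lambda$, but the next occurrence is about $w$ transactions away. Until then the algorithm must remember the pair, along with many others that look just as promising. On the other hand, remembering $r$ items of a transaction keeps track of $\binom r2$ pairs at once. The optimal trade-off comes from the competition between these two effects.

\subsection{Previous work}

\subsubsection*{Sampling}
Toivonen~\cite{toivonen} mines a random sample of the transactions. Min-wise hashing~\cite{cohen} and biased pair sampling~\cite{bisam} also reach low supports, but keep information about every item. Intersecting random transactions to generate candidates underlies random intersection trees~\cite{rit} and Chosen Path~\cite{chosen}. Alternating between choosing candidates and counting them is an idea of Demaine et al.~\cite{dlm}. Our algorithm combines these last two ideas.

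\subsubsection*{Streams of transactions}
For adversarial order, Campagna and Pagh~\cite{stream} proved that one cannot do much better than storing the stream or counting all pairs. For random order they gave an algorithm, and asked whether the lower bound can be extended to that setting.

\subsubsection*{Memory--sample trade-offs}
Following Shamir~\cite{shamir}, Dagan and Shamir~\cite{ds} studied a correlated pair among unbiased bits or Gaussians. For a polynomially small correlation $\rho$, they showed that samples times memory times passes must be about $n^2/\rho^2$. Their general theorem needs the likelihood ratio of one sample to be close to~$1$, whereas here it can be as large as $\lambda$. In the \emph{needle problem}, a single element appears with probability $\varepsilon$ in an otherwise uniform stream, and samples times memory must be about $1/\varepsilon^2$~\cite{lz,mic}. Our formula takes this form when $b=1$. Recent work treats planted bicliques and sparse PCA~\cite{ghps}, and other testing problems in high dimension~\cite{hds}. For constant $p$, a bound with quadratic dependence on memory follows by standard arguments from the level-2 inequality~\cite{odonnell}, and we claim no novelty for that case. We know of no earlier tight trade-off for large transactions of rare items.

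\subsection{Our results}

Let $U=\min(S,b)$ and define
\begin{equation}\label{eq:C}
m^*(S)=\frac{n^2}{\Delta^2C},\qquad
C=\min\bigl\{\,SU,\;\; S\lambda+SU\Delta+S^2p\Delta,\;\; S\lambda^2+S^2\Delta^2\,\bigr\}.
\end{equation}
We show that, in the model above, $m^*(S)$ transactions are necessary and sufficient for a one-pass algorithm with $S\le n/\Delta$ bits, up to polylogarithmic factors in both resources. At $S=n/\Delta$ this number is $\Theta(w)$, and more memory does not help further.

For constant $\Delta$ the formula reduces to $n^2/(S\min(S,b))$. In general it is richer, as Fig.~\ref{fig:regimes} shows. The optimal algorithm filters items through zero, one or two transactions, and the best depth is not monotone in $S$. No deeper filter, hashing scheme or sketch gains more than a polylogarithmic factor.

\begin{figure}[t]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{c|c|c}
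\textbf{Memory} & \textbf{Transactions} & \textbf{Filter depth}\\ \hline\hline
$1\le S\le \Delta/p$ & $n^2/(\Delta^2S^2)$ & 1\\
$\Delta/p\le S\le 1/p$ & $n^2p/(\Delta^3S)$ & 1\\
$1/p\le S\le \Delta/p^2$ & $n^2/(\Delta^3S^2)$ & 2\\
$\Delta/p^2\le S\le 1/p^2$ & $n^2p^2/(\Delta^4S)$ & 2\\
$1/p^2\le S\le b/\Delta$ & $n^2/(\Delta^4S^2)$ & 1\\
$b/\Delta\le S\le n$ & $n/(p\Delta^3S)$ & 1\\
$n\le S\le n/\Delta$ & $n^2/(p\Delta^3S^2)$ & 0\\ \hline
\end{tabular}
\caption{\emph{The order of $m^*(S)$ when $p\ge n^{-1/3}$. For smaller $p$, use~(\ref{eq:C}).}}
\label{fig:regimes}
\end{figure}

The lower bound is the main contribution. Like the truncation arguments of Raz~\cite{raz} and Garg, Raz and Tal~\cite{grt}, it follows the likelihood of each hypothesis and discards mass when the algorithm appears to know too much. The new point is to decide this by the \emph{shape} of what is known. We allow many pairs to have a large likelihood ratio, provided that they form a sufficiently sparse graph.

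\subsection{Notation}

Transactions $T_1,\dots,T_m\subseteq[n]$ are independent and identically distributed. Under the \emph{null} distribution, items occur independently with probability $p$. Under the distribution \emph{planted} at $\{i,j\}$, items $i$ and $j$ each occur with probability $p$ and occur together with probability $p\Delta$. The other items are independent of them and of each other, as before.

A one-pass algorithm with $S$ bits has states $M_t\in\{0,1\}^S$. Here $M_t$ is an arbitrary function of $t$, $M_{t-1}$, $T_t$ and random bits, and the output is determined by $M_m$ and random bits. The algorithm knows $n,p,\Delta$.

Logarithms are natural and $n$ is sufficiently large. We write $A\lesssim B$ or $A=\tilde O(B)$ if $A\le(\log n)^{O(1)}B$, with an absolute exponent. ``With high probability'' means with probability $1-n^{-c}$ for a constant $c$ that can be chosen as large as we like. We often use the identities $\lambda/w=\Delta^2$ and $\lambda p^2=1/w$.

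\section{Our algorithm}

\subsection{Algorithm idea}

We choose groups of about $r$ items and watch them for long enough to recognize the planted pair, if some group contains it. A uniformly random group contains the pair with probability about $(r/n)^2$. A group of the same size, sampled from the intersection of $d$ transactions, is $\lambda^d$ times more likely to contain it. While watching a group we record only the transactions that meet it in at least two items. This makes groups of size up to $\lambda$ very cheap to watch.

\subsection{Implementation}

Fig.~\ref{fig:code} gives the procedure. Its parameters are a depth $d\in\{0,1,2\}$, a real group size $r$ with $1\le r\le np^d$, and a number $q$ of groups. We let $\mu$ be a large constant times $\log n$. Items are subsampled as they are read, so a whole transaction is never stored. The final test loops over pairs and needs $O(\log n)$ extra bits.

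\begin{figure}[t]
\begin{tabbing}
xx\=xx\=xx\=xx\=\kill
\textbf{procedure} \textsc{Watch}$(d,r,q)$\+\\
\textbf{repeat} $\lceil \mu n^2/(qr^2\lambda^d)\rceil$ \textbf{times}\+\\
\textbf{for} $k:=1$ \textbf{to} $q$ \textbf{do}\+\\
let $P_k$ be a sample, at rate $r/(np^d)$, of $[n]$ (if $d=0$) or of the next transaction (if $d\ge1$);\\
\textbf{if} $d=2$ \textbf{then} intersect $P_k$ with the next transaction;\\
empty list $k$;\-\\
\textbf{for} each of the next $\lceil\mu w\rceil$ transactions $T$, and each $k$, \textbf{do}\+\\
\textbf{if} $|T\cap P_k|\ge2$ \textbf{then} append $T\cap P_k$ to list $k$;\-\\
\textbf{if} a pair lies in at least $3\mu/4$ sets of one list \textbf{then return} it;\-\\
\textbf{return} ``none'';
\end{tabbing}
\caption{\emph{The \textsc{Watch} algorithm. Items are sampled independently.}}
\label{fig:code}
\end{figure}

\medskip
\textbf{Example.} Let $\Delta=1$, $p=n^{-1/2}$ and $S=\sqrt n$. Take $d=1$, $r=\sqrt n$ and $q=1$, so the group is one transaction. It contains the planted pair with probability $n^{-1/2}$ and is watched for $\tilde O(\sqrt n)$ steps. In total we read $\tilde O(n)$ transactions. A uniformly random group of this size contains the pair with probability $1/n$, and the same procedure would then read about $n^{3/2}$ transactions.

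\section{Analysis of the algorithm}

\begin{lemma}\label{lem:alg}
Let $q\le 2w$. With high probability, \textsc{Watch}$(d,r,q)$ returns the planted pair and uses
\[
\tilde O\Bigl(w+\frac{n^2}{\Delta^2\,qr^2\lambda^{d-1}}\Bigr)\text{ transactions and }
\tilde O\bigl(qr\min(1/\Delta,\,1+r/\lambda)+rp^{1-d}\bigr)\text{ bits.}
\]
\end{lemma}
\begin{IEEEproof}
Each group contains the planted pair with probability $(r/(np^d))^2(p\Delta)^d=r^2\lambda^d/n^2$, independently of the other groups. So some group contains it with probability at least $1-e^{-\mu}$. Groups are watched on fresh transactions. In these, the count of the planted pair is binomial with mean at least $\mu$, and the count of any other pair is binomial with mean at most $\mu/2+1$. By Chernoff bounds, all of the polynomially many tests are correct with high probability. A round reads $\tilde O(w)$ transactions, which gives the first bound.

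With high probability each group has $\tilde O(r)$ items, and for $d=2$ it has $\tilde O(r/p)$ items before the intersection. An item of $P_k$ is recorded in list $k$ with probability at most $\min(p,\,p\Delta+|P_k|p^2)$ per transaction. So it is recorded $\tilde O(\min(1/\Delta,1+r/\lambda))$ times with high probability.
\end{IEEEproof}

\begin{figure}[t]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{c|l|c|c|c|c}
 & \textbf{Condition} & $d$ & $r$ & $q$ & $qr^2\lambda^{d-1}$ \textbf{is at least}\\ \hline\hline
A & $Sp^2<1$, $Up\le1$ & 1 & $\min(U,\lambda)$ & $\lceil S/r\rceil$ & $S\min(U,\lambda)$\\
B & $Sp^2<1$, $Up>1$, $S\Delta\le b$ & 2 & $\min(Up,\lambda)$ & $\lceil S/r\rceil$ & $S\min(U\Delta,\lambda^2)$\\
C & otherwise, if $S\le n$ & 1 & $\min(S\Delta,b)$ & $\lceil S\Delta/r\rceil$ & $S\Delta\min(S\Delta,b)$\\
D & otherwise, if $S>n$ & 0 & $S\Delta$ & 1 & $S^2p\Delta$\\ \hline
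\end{tabular}
\caption{\emph{Choice of parameters for $1\le S\le n/\Delta$.}}
\label{fig:params}
\end{figure}

We choose the parameters as in Fig.~\ref{fig:params}. In rows C and D, either $Sp^2\ge1$, or $Up>1$ and $S\Delta>b$. In both cases $S\Delta\ge1$. Hence $1\le r\le np^d$ in every row.

The condition $q\le2w$ follows from four inequalities: $S/\lambda\le w$ in rows A and B, $S/U\le w$ in row A, $S/(Up)\le w$ in row B, and $S\Delta/b\le w$ in row C. The space is $\tilde O(S)$ in rows A and B because $r\le\lambda$, $qr\le2S$ and $rp^{1-d}\le U$. It is $\tilde O(S)$ in rows C and D because $qr\le 2S\Delta$.

It remains to compare the last column with $C$. Call the three terms in~(\ref{eq:C}) $C_1,C_2,C_3$.
\begin{itemize}
\item In row A, $C_1=SU$ and $C_2\le3S\lambda$.
\item In row B, $C_2\le3SU\Delta$ and $C_3\le2S\lambda^2$.
\item In row C, $bp\ge1$ and $Sp\le b$, so $C_2\le3Sb\Delta$. If $S\Delta\le b$, then $Sp^2\ge1$ and $C_3\le2S^2\Delta^2$.
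\item In row D, $Sp^2\ge1$ and $U\le Sp$, so $C_2\le3S^2p\Delta$.
\end{itemize}
So the last column is always at least $C/3$. Also $m^*(S)\ge w$, since $C\le Sb\le nb/\Delta$. Aborting when the space bound is exceeded, we obtain:

\begin{theorem}\label{thm:upper}
Let $p\ge1/n$, $2p\le\Delta\le1$ and $1\le S\le n/\Delta$. There is a one-pass algorithm that finds the planted pair with high probability, using $\tilde O(S)$ bits and $\tilde O(m^*(S))$ transactions.
\end{theorem}

\section{Analysis of arbitrary algorithms}

Fix a one-pass algorithm with $1\le S\le n^2$ bits that reads $m\le n^4$ transactions, and let the planted pair be uniformly random. Split the items into $\lceil n/2\rceil$ \emph{rows} and $\lfloor n/2\rfloor$ \emph{columns}. By averaging over splits and random bits, we may assume that the algorithm is deterministic and that the planted pair is a uniformly random row--column pair, without decreasing the success probability. There are at least $n^2/5$ such pairs.

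Matrices are indexed by these pairs, and $0/1$ matrices are identified with bipartite graphs. Inequalities, minima, maxima and the product $\circ$ are entrywise. We write $\one$ for the all-ones matrix and $\|\cdot\|_1$ for the sum of absolute values of the entries. \emph{Except for the success probability, all probabilities and expectations in this section refer to the null distribution.}

Let $x_t$ and $y_t$ be the indicator vectors of $T_t$ on the rows and columns, and put
\[
\chi_t(i,j)=(x_{ti}-p)(y_{tj}-p),\qquad \gamma=\frac{\lambda-1}{(1-p)^2}\le4\lambda .
\]
Entry $(i,j)$ of $\Lambda_t=\one+\gamma\chi_t\ge0$ is the likelihood ratio of $T_t$ for the distribution planted at $\{i,j\}$. A sequence $(W_t)$ is \emph{predictable} if $W_t$ is determined by $T_1,\dots,T_{t-1}$.

The proof has three steps. We first reduce the analysis of the algorithm to an inequality about a fixed family of $2^S$ graphs. We then prove concentration bounds for such families, and finally combine the bounds.

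\subsection{Capping the likelihood ratio}

A \emph{cap} is a compact convex set $\cK$ of nonnegative matrices that contains $2\cdot\one$ and is closed under decreasing entries towards zero. Let $\max\cK$ be the largest entry of any of its members. For $A\ge0$ let $\|A\|_\cK=\max_{W\in\cK}\langle A,W\rangle$. Put $\delta=(\log n)^{-3}$.

\begin{lemma}\label{lem:cap}
Let $\cK$ be a cap with $\max\cK\le n^{10}$, and let $R\ge n^{-2}$. Suppose that for every interval $J\subseteq[m]$, every predictable sequence $(W_t)_{t\in J}$ in $\cK$, and every fixed nonempty family $\mathcal G$ of at most $2^S$ graphs,
\begin{equation}\label{eq:hyp}
\E\max_{G\in\mathcal G}\bigl(\langle G,Z_J\rangle-\delta\|G\|_\cK\bigr)\le R|J|,
\qquad\text{where } Z_J=\gamma\sum_{t\in J}W_t\circ\chi_t .
\end{equation}
Then the algorithm succeeds with probability $O\bigl((\max\cK+mR\log n)/n^2\bigr)$.
\end{lemma}
\begin{IEEEproof}
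If $X$ is a function of $T_1,\dots,T_e$ and $t\ge e$, then
\begin{equation}\label{eq:markov}
\E[X\mid M_t]=\E\bigl[\E[X\mid M_e]\bigm| M_t\bigr],
\end{equation}
because $M_t$ is determined by $M_e$ and later transactions. The likelihood ratios of the state, $L_t=\E[\Lambda_1\circ\dots\circ\Lambda_t\mid M_t]$, similarly satisfy $L_0=\one$ and $L_t=\E[L_{t-1}\circ\Lambda_t\mid M_t]$.

\emph{The capped process.} Let $h=1+\lfloor\log_2m\rfloor$ and $\varepsilon=1/(2h)$. Each prefix $[1,t]$ is partitioned by a set $\mathcal D(t)$ of at most $h$ dyadic intervals. We construct matrices $\tilde L_t\in\cK$, each a function of $M_t$, starting from $\tilde L_0=\one$. We use $W_t=\tilde L_{t-1}$ in the definition of $Z_J$.

For each dyadic interval $J$ ending at $t$, let $Y_J=\E[Z_J\mid M_t]$. Choose $A_J\in\varepsilon\cK$, as a function of $M_t$, to minimize $\|D_J\|_1$, where $D_J=\max(Y_J-A_J,0)$. Then set
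\[
\bar L_t=\one+\sum_{J\in\mathcal D(t)}\E[A_J\mid M_t],\qquad
\tilde L_t=\min\bigl(\E[\tilde L_{t-1}\circ\Lambda_t\mid M_t],\ \bar L_t\bigr).
\]
By convexity $\bar L_t\in\cK$, so $\tilde L_t\in\cK$. By induction $0\le\tilde L_t\le L_t$.

\emph{The discarded mass.} Let $F_t=\one+\E[Z_{[1,t]}\mid M_t]-\tilde L_t$, so $F_0=0$. By~(\ref{eq:markov}),
\[
F_t=\max\Bigl(\E[F_{t-1}\mid M_t],\ \sum_{J\in\mathcal D(t)}\E[Y_J-A_J\mid M_t]\Bigr).
\]
Induction and~(\ref{eq:markov}) now give $F_t\le\sum_J\E[D_J\mid M_t]$, where the sum is over all dyadic $J\subseteq[1,t]$. Since $\E Z_{[1,m]}=0$ and $\E L_m=\one$, we have $\E F_m=\E[L_m-\tilde L_m]$. The sum of the success probabilities over all planted pairs equals $\E L_m(\text{output})$, and therefore is at most
\begin{equation}\label{eq:sum}
\max\cK+\E\|L_m-\tilde L_m\|_1\le\max\cK+\sum_{J\subseteq[m]\text{ dyadic}}\E\|D_J\|_1 .
\end{equation}

\emph{Duality.} By the minimax theorem,
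\[
\|D_J\|_1=\max_{0\le X\le\one}\bigl(\langle X,Y_J\rangle-\varepsilon\|X\|_\cK\bigr).
\]
Expand a maximizer in binary as $X=\sum_{l\ge1}2^{-l}G_l$, with graphs $G_l$. Since $\|Y_J\|_1\le n^{O(1)}$, the digits after the first $h'=O(\log n)$ contribute at most $n^{-2}$ to $\langle X,Y_J\rangle$. Moreover $\|X\|_\cK\ge2^{-l}\|G_l\|_\cK$ for each $l$, and $\varepsilon/h'\ge\delta$. Hence
\[
\|D_J\|_1\le n^{-2}+\sum_{l\le h'}2^{-l}\bigl(\langle G_l,Y_J\rangle-\delta\|G_l\|_\cK\bigr)
\le n^{-2}+\max_G\bigl(\langle G,Y_J\rangle-\delta\|G\|_\cK\bigr),
\]
where the last step uses that the empty graph gives the value $0$. A maximizing $G$ can be chosen as a function of the state at the end of $J$. It then ranges over a fixed family of at most $2^S$ graphs, and $\E\langle G,Y_J\rangle=\E\langle G,Z_J\rangle$. So~(\ref{eq:hyp}) gives $\E\|D_J\|_1\le2R|J|$. The dyadic intervals have total length at most $hm$, and the lemma follows from~(\ref{eq:sum}).
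\end{IEEEproof}

\subsection{Concentration over a family of graphs}

In this subsection, $t$ ranges over an interval of length $\tau\le n^4$. We use two standard martingale bounds (cf.~\cite{freedman}), for $z\ge\log n$ and polynomially many terms.

First, let $X_l\in[0,\theta]$ be adapted. With probability at least $1-e^{-z}$,
\begin{equation}\label{eq:pos}
\sum_l X_l\le2\sum_l\E[X_l\mid\text{past}]+\theta z .
\end{equation}
This follows from $e^u\le1+2u$ on $[0,1]$. Second, let $\xi_l$ be Bernoulli$(p)$ variables, each independent of the past, and let $c_l\in[-\theta,\theta]$ be determined before $\xi_l$ is revealed. With probability at least $1-e^{-z}$,
\begin{equation}\label{eq:bern}
\sum_l c_l(\xi_l-p)\le O\Bigl(\sqrt{zp\textstyle\sum_lc_l^2}+\theta z\Bigr).
\end{equation}
Indeed, $\E e^{u(\xi_l-p)}\le e^{pu^2}$ for $|u|\le1$. So for a fixed $\eta\le1/\theta$, the sum exceeds $\eta p\sum_lc_l^2+2z/\eta$ with probability at most $e^{-2z}$. Now take a union bound over $O(\log n)$ values $\eta=2^{-i}/\theta$.

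The next lemma deals with a single column.

\begin{lemma}\label{lem:col}
Let $(u_t)$ be predictable vectors with entries in $[0,1]$ and $\|u_t\|_1\le\beta$. Put $g_t=\sum_iu_{ti}(x_{ti}-p)$ and $\sigma=1+p\beta$. For $z\ge\log n$, with probability at least $1-2e^{-z}$,
\[
\text{(i)}\ \sum_{t:\,|g_t|>\sigma+100\log n}|g_t|\lesssim z,\qquad
\text{(ii)}\ \sum_tg_t^2\lesssim p\sum_t\|u_t\|_1+z\bigl(\sigma+\max_t|g_t|\bigr).
\]
\end{lemma}
\begin{IEEEproof}
Given the past, $\E e^{\eta g_t}\le e^{\eta^2\sigma}$ for $|\eta|\le1$. Taking $|\eta|=s/(2(s+\sigma))$ gives $\Pr[|g_t|\ge s]\le2\exp(-s^2/(4(s+\sigma)))$. Thus $\psi_t=g_t^2/(|g_t|+\sigma)$ satisfies $\Pr[\psi_t\ge s]\le2e^{-s/4}$ for all $s\ge0$, again given the past.

Call $t$ \emph{large} if $\psi_t\ge50\log n$. Integrating the tail bound shows that $\exp(\psi_t1_{t\text{ large}}/8)$ has conditional mean at most $1+4n^{-6}\le1+1/\tau$. So $\sum_{t\text{ large}}\psi_t\le8(z+1)$ with probability at least $1-e^{-z}$.

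Each $t$ in (i) is large and has $|g_t|\le2\psi_t$, which proves (i). In (ii), the large $t$ contribute $O(z(\sigma+\max_t|g_t|))$. For the other $t$ we have $g_t^2\lesssim\sigma$, and the conditional mean of $g_t^2$ is at most $p\|u_t\|_1$. So~(\ref{eq:pos}) bounds their contribution.
\end{IEEEproof}

\medskip
For $\alpha\ge1$, let $\cA(\alpha)$ consist of the matrices $0\le W\le\one$ that are a sum of two nonnegative matrices, one with row sums at most $\alpha$ and one with column sums at most $\alpha$. These are fractional versions of graphs of arboricity $O(\alpha)$. Note that $\cA(n)$ contains every matrix $0\le W\le\one$.

For integers $1\le k\le r\le n$, an \emph{$(r,k)$-graph} is a graph with at most $r$ non-isolated vertices, whose edges can be assigned to endpoints so that every vertex receives at most $k$ edges.

\begin{lemma}\label{lem:static}
Let $(W_t)$ be predictable in $\cA(\alpha)$. Fix a family of at most $n2^S$ triples $(H,r,k)$, where $H$ is an $(r,k)$-graph. For each triple put
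\[
Q=\sum_t\langle H\circ W_t,\chi_t\rangle,\qquad a=r\min(k,\alpha),\qquad v=1+p\alpha,\qquad\Gamma=p\sqrt{S\tau a}.
\]
With high probability, all triples in the family satisfy:
\begin{enumerate}
\item[(a)] $Q\lesssim\Gamma+a+S+S^2p^2$, if $k\le\alpha$;
\item[(b)] $Q\lesssim\Gamma+S\sqrt{pa}+S^2$, if $k\le\alpha$;
\item[(c)] $Q\lesssim\Gamma+r(v+Sp)+S$;
\item[(d)] $Q\lesssim Sv+\sqrt{Spv(1+p\tau)a}$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
For (a) and (b), split $H$ according to whether an edge is assigned to its row or to its column. For (c) and (d), instead split $W_t$ predictably as in the definition of $\cA(\alpha)$. By linearity and the symmetry between rows and columns, we need only treat the part with bounded columns. We keep the names $H$ and $W_t$ for it.

Let $B_t=H\circ W_t$, so that $\|B_t\|_1\le a$, and put
\[
g_{tj}=\sum_iB_t(i,j)(x_{ti}-p),\qquad V=\sum_{t,j}g_{tj}^2 .
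\]
Then $Q=\sum_{t,j}g_{tj}(y_{tj}-p)$, and at most $r$ columns contribute. Reveal $x_t$ before $y_t$, and apply~(\ref{eq:bern}) with $z=O(S\log n)$ and a union bound over the family. For any threshold $\theta$ fixed in advance for each triple, we get
\begin{equation}\label{eq:small}
\sum_{t,j:\,|g_{tj}|\le\theta}g_{tj}(y_{tj}-p)\lesssim\sqrt{SpV}+S\theta .
\end{equation}
The sequence $(g_{tj})_t$ depends on $H$ only through column $j$ of $H$. When applying Lemma~\ref{lem:col}, we can therefore take a union bound over the possible columns, and there may be far fewer than $2^S$ of them.

(a) Each column of $H$ has at most $k$ ones, so there are $n^{O(k)}$ possible columns. Apply Lemma~\ref{lem:col} to all of them, with $\beta=k$ and $z=O(k\log n)$. Since $|g_{tj}|\le k$ and $a=rk$, part (ii) gives $V\lesssim a(p\tau+k)$. Take $\theta=1+pk+100\log n$. By part (i), the terms omitted from~(\ref{eq:small}) contribute $\tilde O(rk)$. Thus
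\[
Q\lesssim\Gamma+\sqrt{Spka}+S+Spk+a .
\]
Now use $\sqrt{Spka}\le a+Spk$ and $Spk\le k^2+S^2p^2\le a+S^2p^2$.

(b) Apply Lemma~\ref{lem:col} with $\beta=k$ and $z=O(S\log n)$ to the columns of all graphs in the family. Part (ii) gives $V\lesssim a(p\tau+S)$. Part (i) gives $\max|g_{tj}|\le\theta$ for some $\theta=\tilde O(S+pk)$. The claim follows from~(\ref{eq:small}), since $pk\le\sqrt{pa}$.

For (c) and (d), the column sums of $W_t$ are at most $\alpha$. By~(\ref{eq:pos}), with high probability $\sum_iW_t(i,j)x_{ti}\lesssim v$ for all $t$ and $j$. Since $0\le B_t\le W_t$, this implies $|g_{tj}|\lesssim v$ for every $H$ at once.

(c) Each column of $H$ has at most $r$ ones. Apply Lemma~\ref{lem:col}(ii) to all such columns, with $\beta=\alpha$ and $z=O(r\log n)$. This gives $V\lesssim p\tau a+r^2v$, and hence
\[
\sqrt{SpV}\lesssim\Gamma+r\sqrt{Spv}\le\Gamma+r(v+Sp).
\]
By~(\ref{eq:pos}) and a union bound, the following holds with high probability for a large constant $c$: any $q$ transactions of the interval contain at most $2pqr+c(q+r)\log n$ occurrences of any $r$ items. Take $\theta=4pr+2c\log n$, so that $S\theta\lesssim S+rSp$.

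If $|g_{tj}|>\theta$ for some $j$, then $T_t$ contains more than $\theta$ of the non-isolated rows of $H$. The number $q$ of such times therefore satisfies $q\theta\le q\theta/2+cr\log n$. This gives $q\le r$ and $pq\lesssim1$. Using the occurrence bound again, the sum of $|y_{tj}-p|$ over these times and the non-isolated columns of $H$ is $\tilde O(r)$. So the terms omitted from~(\ref{eq:small}) contribute $\tilde O(rv)$.

(d) By~(\ref{eq:pos}), with high probability $\sum_tx_{ti}\lesssim1+p\tau$ for every row $i$, and $\sum_{t,i}W_t(i,j)x_{ti}\lesssim1+p\tau\alpha$ for every column $j$. Since $H$ has at most $rk$ edges and $r$ non-isolated columns,
\[
\sum_{t,j}|g_{tj}|\le\sum_{t,i,j}B_t(i,j)(x_{ti}+p)\lesssim(1+p\tau)\min(rk,r\alpha).
\]
Hence $V\lesssim v(1+p\tau)a$. Apply~(\ref{eq:small}) with $\theta=\tilde O(v)$, so that no term is omitted.
\end{IEEEproof}

\subsection{Choosing the cap}

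The three terms of~(\ref{eq:C}) can be written as $C_\ell=\lambda^{\ell-1}N_\ell$, where
\[
N_1=SU,\qquad N_2=S+SUp+S^2p^2,\qquad N_3=S+S^2p^2 .
\]
We construct one cap for each term.

\begin{lemma}\label{lem:choice}
For each $\ell\in\{1,2,3\}$ there is a cap with $\max\cK\lesssim\lambda^\ell N_\ell$ that satisfies the hypotheses of Lemma~\ref{lem:cap} with $R\lesssim\lambda^\ell N_\ell/w$.
\end{lemma}
\begin{IEEEproof}
Let $K$ be a large power of $\log n$, to be fixed below. Put
\[
\alpha_0=n,\qquad\alpha_1=U+Sp,\qquad\alpha_2=1+Sp,\qquad\kappa_j=2(K^2\lambda)^j .
\]
With $\mathcal B=\{W\ge0:\|W\|_1\le1\}$, define the Minkowski sum
\[
\cK=\sum_{j<\ell}\kappa_j\,\cA(\alpha_j)+\kappa_\ell N_\ell\,\mathcal B .
\]
This is a cap, and $\max\cK\le2\kappa_\ell N_\ell\le n^{10}$. Fix $J$, $(W_t)$ and $\mathcal G$ as in~(\ref{eq:hyp}), and let $\tau=|J|$. Decompose $W_t$ predictably as $\sum_{j<\ell}\kappa_jW_t^{(j)}+\kappa_\ell N_\ell W^{(\ell)}_t$, with $W^{(j)}_t\in\cA(\alpha_j)$ and $W^{(\ell)}_t\in\mathcal B$.

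\emph{The last summand.} Each entry of $|\chi_t|$ has mean at most $4p^2$. So the last summand contributes at most $4p^2\gamma\kappa_\ell N_\ell\tau\le16\kappa_\ell N_\ell\tau/w$ to the left side of~(\ref{eq:hyp}).

\emph{Splitting a graph.} Let $G\in\mathcal G$. The $f$-core of $G$ is its largest subgraph of minimum degree at least $f$. For each $f=1,2,4,\dots$ with a nonempty $f$-core, let $H$ consist of the edges of the $f$-core that are not in the $2f$-core. These $O(\log n)$ pieces partition $G$.

Let $r$ be the number of vertices of the $f$-core, and let $k=2f$. Both sides of the core have at least $f$ vertices, so $k\le r$. Repeatedly removing vertices of degree less than $2f$ shows that $H$ is an $(r,k)$-graph. One side of the core has at least $r/2$ vertices. Let each of them pick $f$ incident edges and give them weight $\min(1,\alpha/f)$. The resulting matrix lies in $\cA(\alpha)$, and its inner product with $G$ is at least $r\min(k,\alpha)/4$. Therefore, with $a_j=r\min(k,\alpha_j)$ for $j<\ell$ and $a_\ell=N_\ell$,
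\begin{equation}\label{eq:phi}
\sum_{j=0}^{\ell}\kappa_ja_j\le4\|G\|_\cK .
\end{equation}

\emph{Bounding a piece.} For each $j<\ell$, apply Lemma~\ref{lem:static} to $(W^{(j)}_t)$ and to the pieces of all graphs in $\mathcal G$. Write $Q_j$ and $v_j$ for the quantities $Q$ and $v$ there, and let $e_j=a_{j+1}+N_\ell$. We claim that
\begin{equation}\label{eq:piece}
Q_j\lesssim e_j+\sqrt{a_j\,(e_j+N_\ell\tau/w)/\lambda}\,,
\end{equation}
with a hidden factor that does not depend on $K$. The term $\Gamma=\sqrt{a_jS\tau/(w\lambda)}$ fits this bound, because $S\le N_\ell$. For the remaining terms there are five cases.
\begin{enumerate}
\item $j=\ell-1$, and either $j\ge1$ or $S\ge b$. Then $Sv_j\le2N_\ell$. Use (d), noting that $p(1+p\tau)\le(1+\tau/w)/\lambda$.
\item $j=\ell-1=0$ and $S<b$. Then $S^2=N_1\le e_0$. Use (b), noting that $p\le1/\lambda$.
\item $j<\ell-1$ and $k\le\alpha_{j+1}$. Then also $k\le\alpha_j$, since $k\le\alpha_0$ and $\alpha_2\le\alpha_1$. So $a_j=a_{j+1}$. Use (a), noting that $S+S^2p^2\le N_\ell$ for $\ell\ge2$.
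\item $j<\ell-1$, $k>\alpha_{j+1}$, and either $j=1$ or $S\ge b$. Then $v_j+Sp\le3\alpha_{j+1}$ and $a_{j+1}=r\alpha_{j+1}$. Use (c).
\item $j=0<\ell-1$, $k>\alpha_1$ and $S<b$. Then $r\ge k>\alpha_1\ge S$, so $S^2\le a_1\le e_0$. Use (b) as in case~2.
\end{enumerate}

\emph{Absorbing the pieces.} For $x\ge0$, the inequality of arithmetic and geometric means gives
\[
\lambda\kappa_j\sqrt{a_jx/\lambda}=\sqrt{\kappa_ja_j\cdot\kappa_{j+1}x}\,/K\le(\kappa_ja_j+\kappa_{j+1}x)/K .
\]
Also $\lambda\kappa_j=\kappa_{j+1}/K^2$, and $\kappa_{j+1}e_j\le8\|G\|_\cK$ by~(\ref{eq:phi}). So~(\ref{eq:piece}) implies
\[
\gamma\kappa_jQ_j\lesssim\|G\|_\cK/K+\kappa_\ell N_\ell\tau/w .
\]
Sum this over $j<\ell$ and over the pieces of $G$. The hidden factor still does not depend on $K$, so we can fix $K=(\log n)^{O(1)}$ such that the total coefficient of $\|G\|_\cK$ is at most $\delta$. That term is cancelled in~(\ref{eq:hyp}), and what remains is $\tilde O(\lambda^\ell N_\ell\tau/w)$.

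All quantities involved are bounded by $n^{O(1)}$. The event that Lemma~\ref{lem:static} fails can therefore be made to contribute at most $n^{-2}$ to the expectation. Finally, $n^{-2}\le\Delta^2\le\lambda^\ell N_\ell/w$.
\end{IEEEproof}

\medskip
We have $\lambda^\ell N_\ell/w=\Delta^2C_\ell$. Combining Lemmas~\ref{lem:cap} and~\ref{lem:choice}, with the best $\ell$, gives our main theorem. For $m>n^4$ its bound exceeds $1$, so no restriction on $m$ is needed.

\begin{theorem}\label{thm:lower}
Let $p\ge1/n$, $2p\le\Delta\le1$ and $1\le S\le n^2$. A one-pass algorithm with $S$ bits that reads $m$ transactions finds a uniformly random planted pair with probability at most
\[
\tilde O\Bigl(\frac{m+w}{m^*(S)}\Bigr).
\]
\end{theorem}

A planted transaction and a null transaction are at total variation distance $2p(\Delta-p)\le2/w$. So the success probability is also at most $2m/w+1/\binom n2$, whatever the memory. In particular, success with probability $1/2$ requires $m\ge w/5$. Together with Theorems~\ref{thm:upper} and~\ref{thm:lower}, this yields:

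\begin{corollary}\label{cor:tight}
Let $p\ge1/n$, $2p\le\Delta\le1$ and $1\le S\le n/\Delta$. To find the planted pair in one pass with probability $1/2$, an algorithm with $S$ bits needs $m\gtrsim m^*(S)$ transactions, and $\tilde O(m^*(S))$ transactions suffice with $\tilde O(S)$ bits. With unlimited memory $w/5$ transactions are needed, and $\tilde O(w)$ suffice with $\tilde O(n/\Delta)$ bits.
\end{corollary}

\paragraph{Discussion}
Informally, the $j$th summand of the cap holds the pairs for which the algorithm remembers $j$ occurrences. Their likelihood ratio is about $\lambda^j$, and they form a graph of arboricity about $\alpha_j$ at most. A successful algorithm must move the planted pair up through these levels. Level $\ell$ has room for about $N_\ell$ pairs, and a pair must stay there for about $w$ steps to be seen again. Each level is thus a bottleneck. The upper bound shows that the tightest one is always among the first three.

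\section{Variants and extensions}

\subsection{Random order}

Given its multiset of transactions, our stream is in uniformly random order. The lower bound therefore carries over to the setting of the question in~\cite{stream}, for the parameters below. It holds even under a promise on the supports.

\begin{corollary}
For every constant $A\ge1$ there is a constant $c\ge2$ with the following property. Let $p\ge1/n$, $cp\le\Delta\le1$, $m\ge cw\log n$ and $1\le S\le n/\Delta$. Consider a one-pass algorithm with $S$ bits that receives, in random order, any multiset of $m$ transactions with all supports in $[mp/2,2mp]$. Suppose that with probability $2/3$ it returns a pair whose cosine similarity is within a factor $A$ of the largest. Then $m\gtrsim m^*(S)$. In particular, if $m=\lceil cw\log n\rceil$, then $S\gtrsim mb$.
\end{corollary}
\begin{IEEEproof}
Run the algorithm on a planted stream. For large $c$, Chernoff bounds show that the following hold with probability $1-o(1)$. All supports are in the stated range, the planted pair occurs at least $mp\Delta/2$ times, and every other pair occurs at most $2mp^2+3\log n\le5mp\Delta/c$ times. The planted pair then has cosine similarity at least $\Delta/4$, and all others at most $10\Delta/c$. For $c>40A$ it is the only valid answer, so Corollary~\ref{cor:tight} applies. For the last claim, $C\le Sb$ gives $m^*(S)\ge wn/(\Delta S)$, and hence $S\gtrsim n/\Delta\gtrsim mb$.
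\end{IEEEproof}

\medskip
The hard streams contain about $mb$ item occurrences. In the last case, therefore, storing the whole stream is optimal for them up to polylogarithmic factors.

\subsection{Deciding whether an association exists}

Corollary~\ref{cor:tight} also holds for the task of distinguishing the null distribution from every planted distribution with probability $2/3$. For the upper bound, \textsc{Watch} returns ``none'' on a null stream with high probability. For the lower bound, replace the items outside a set $P$ by fresh independent coins. The resulting stream is planted if $P$ contains the pair, and null otherwise. Two binary searches, with a majority vote over $O(\log n)$ runs of the tester at each step, then find the pair. This takes $O(m\log^2n)$ transactions and $S+O(\log n)$ bits, and the extra memory changes $m^*$ by only a polylogarithmic factor.

\section{Conclusion}

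For one planted pair of lift at least $2$ among equally frequent independent items, we have determined the one-pass trade-off between memory and transactions up to polylogarithmic factors. Biased sampling attains it at every memory size, with at most two filtering steps.

Our results do not cover lifts close to $1$, unequal item frequencies, or larger item sets. Nor do they cover several passes, since the proof relies on each transaction being independent of the current memory state. It would be interesting to know whether a second pass changes any of the exponents in Fig.~\ref{fig:regimes}.

\begin{thebibliography}{99}
\bibitem{cohen} E.~Cohen, M.~Datar, S.~Fujiwara, A.~Gionis, P.~Indyk, R.~Motwani, J.~D. Ullman, and C.~Yang, ``Finding interesting associations without support pruning,'' \emph{IEEE Trans. Knowl. Data Eng.}, vol.~13, no.~1, pp.~64--78, 2001.
\bibitem{bisam} A.~Campagna and R.~Pagh, ``Finding associations and computing similarity via biased pair sampling,'' in \emph{Proc. ICDM}, 2009. arXiv:0910.0112.
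\bibitem{toivonen} H.~Toivonen, ``Sampling large databases for association rules,'' in \emph{Proc. VLDB}, 1996.
\bibitem{rit} R.~D. Shah and N.~Meinshausen, ``Random intersection trees,'' \emph{J. Mach. Learn. Res.}, vol.~15, pp.~629--654, 2014.
\bibitem{chosen} T.~Christiani and R.~Pagh, ``Set similarity search beyond MinHash,'' in \emph{Proc. STOC}, 2017.
\bibitem{dlm} E.~D. Demaine, A.~L\'opez-Ortiz, and J.~I. Munro, ``Frequency estimation of internet packet streams with limited space,'' in \emph{Proc. ESA}, 2002.
\bibitem{stream} A.~Campagna and R.~Pagh, ``On finding similar items in a stream of transactions,'' arXiv:1010.2371, 2010.
\bibitem{shamir} O.~Shamir, ``Fundamental limits of online and distributed algorithms for statistical learning and estimation,'' in \emph{Proc. NIPS}, 2014.
\bibitem{ds} Y.~Dagan and O.~Shamir, ``Detecting correlations with little memory and communication,'' in \emph{Proc. COLT}, 2018. arXiv:1803.01420.
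\bibitem{lz} S.~Lovett and J.~Zhang, ``Streaming lower bounds and asymmetric set-disjointness,'' in \emph{Proc. FOCS}, 2023. arXiv:2301.05658.
\bibitem{mic} M.~Braverman, S.~Garg, Q.~Li, S.~Wang, D.~P. Woodruff, and J.~Zhang, ``A new information complexity measure for multi-pass streaming with applications,'' in \emph{Proc. STOC}, 2024.
\bibitem{ghps} S.~Garg, J.~Hastings, C.~Pabbaraju, and V.~Sharan, ``A unified approach to memory-sample tradeoffs for detecting planted structures,'' arXiv:2603.00770, 2026.
\bibitem{hds} ``Memory-sample tradeoffs in high-dimensional statistics,'' arXiv:2612.42591.
\bibitem{odonnell} R.~O'Donnell, \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem{raz} R.~Raz, ``A time-space lower bound for a large class of learning problems,'' in \emph{Proc. FOCS}, 2017.
\bibitem{grt} S.~Garg, R.~Raz, and A.~Tal, ``Extractor-based time-space lower bounds for learning,'' in \emph{Proc. STOC}, 2018.
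\bibitem{freedman} D.~A. Freedman, ``On tail probabilities for martingales,'' \emph{Ann. Probab.}, vol.~3, no.~1, pp.~100--118, 1975.
\end{thebibliography}

\end{document}
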